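# Lipschitz Q-Functions Do Not Suffice for PAC Multitask Transfer at Logarithmic Effective Horizon

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that meets the same few tasks again and again should eventually stop paying to explore them. Liu, Guo and Brunskill stated a PAC bound to this effect for continuous-state reinforcement learning, assuming Lipschitz optimal Q-functions, a gap between them, and a bounded diameter. We show that no algorithm attains their bound under these assumptions. For every algorithm we construct two equally likely Markov decision processes on an interval, with two actions and deterministic transitions and rewards, on which $T$ unlabeled tasks of length $H\ge N$ cost $\widetilde\Omega(TN)$ mistakes in expectation. Here $N$ is the covering number, the accuracy and the gap are constants, and the diameter and effective horizon are $O(\log TH)$. Learning every task from scratch matches this bound up to polylogarithmic factors. A horizon of nearly this size is necessary. On an interval, with fixed accuracy and fixed numbers of actions and MDPs, effective horizon $o(\log N/(\log\log N)^2)$ permits $(N+T)N^{o(1)}$ expected mistakes.

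## 1. INTRODUCTION

The purpose of transfer in reinforcement learning (RL) is to make later tasks cheaper than earlier ones. For tasks drawn from a few finite Markov decision processes (MDPs) that are well separated and have bounded diameter, this is provably possible [2]. The agent explores the first tasks thoroughly, and afterwards it only has to recognize which MDP it faces.

Liu, Guo and Brunskill [13] proposed the COMRLI algorithm to carry this plan over to continuous state spaces. A distinctive feature of their setting, explained in their Section 4.4, is that only the optimal Q-functions are assumed to be smooth. This is enough for single-task learning, at a cost proportional to the covering number $N$ of the state–action space. Ignoring polynomial factors in the other parameters, their Theorem 1 reduces the cost of $T$ tasks from $\widetilde O(TN)$ to $\widetilde O(N+T)$.

In this paper we ask how much transfer these assumptions permit. Once the effective horizon is logarithmic in the total number of steps, the worst-case answer is essentially none: the sample complexity at constant accuracy is $\widetilde\Theta(TN)$. In particular, Theorem 1 of [13] does not hold as stated, and changing the algorithm cannot repair it. The lower bound uses two actions, two equally likely deterministic MDPs with a random start state, a constant Q-gap, and logarithmic diameter.

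Our construction has two parts. One MDP hides a rewarding action sequence. Smoothness forces its states to leak information about that sequence, but we use online matching in an expander to limit the leak to one bit per task. The other MDP cancels this bit exactly, so evidence does not accumulate across tasks.

We also give two upper bounds that locate the difficulty. The additive rate is restored, up to polynomial factors in the horizon and accuracy, if each task comes with its label. It is restored without labels at the price of a factor roughly exponential in the effective horizon.

## 2. RELATED WORK

Brunskill and Li [2, 3] bound the sample complexity of sequential transfer among finite MDPs. Existing lower bounds in this line rely on rare tasks or on many tasks. The $\Omega(\sqrt T)$ bound for task discovery in [3] uses rare types. Nguyen and Mehta [15] rule out transfer when the number of MDPs is proportional to the number of state–action pairs and their separation is small. Mutti and Tamar [14] study the cost of recognizing a task among known models. Lower bounds for latent MDPs [12, 4] hide an action sequence in a mixture, and draw their strength from a growing number of components. To our knowledge, no earlier result forces a per-task cost nearly linear in the covering number with two frequent, well separated MDPs.

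For a single task, Pazis and Parr [16] give PAC bounds in metric spaces, and Song and Sun [17] show that a Lipschitz optimal Q-function suffices for episodic learning. With general or linear classes of Q-functions, realizability alone allows exponential lower bounds even for one task [11, 19]. Those bounds do not apply here, since each of our MDPs is easy to learn from labeled tasks. Foster et al. [7] and Jia et al. [8] prove offline lower bounds using states that have equal values but different dynamics. We borrow their use of a huge set of states that are never revisited.

Two further ingredients come from outside RL. Online matching in expanders is due to Feldman, Friedman and Pippenger [6], and Bauwens and Zimand [1] study versions in which each vertex receives most of its neighbors. Propositions 1 and 2 are variants of these known facts, proved here for completeness. Hiding one distribution by mixing it with another is standard in robust statistics [5]. Our contribution is to combine these tools into an interactive process that is consistent with a smooth optimal Q-function.

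## 3. PROBLEM SETTING

The agent faces $T$ tasks of $H$ steps each. Every task is one of $C$ unknown MDPs, and the agent is not told which. The MDPs share a state space $S$, a set $\mathcal A$ of $A$ actions, and a discount factor $\gamma$. Rewards lie in $[0,1]$. We call $h=1/(1-\gamma)$ the *effective horizon*, and write $Q^*$ and $V^*$ for the stationary optimal values of the current task. Algorithms may be randomized and computationally unbounded.

Let $\mathcal F_t$ be the whole history up to state $s_t$ of the current task, together with the identities of the tasks so far. The value of the algorithm at step $t$ is

$$V_t=\mathbb E\Big[\sum_{j=t}^{H}\gamma^{j-t}r_j+\gamma^{H+1-t}V^*(s_{H+1})\,\Big|\,\mathcal F_t\Big].$$

This credits the algorithm with optimal play after the task ends, so our lower bound holds under any other continuation. With $\Delta_j=V^*(s_j)-Q^*(s_j,a_j)$, telescoping gives

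$$V^*(s_t)-V_t=\mathbb E\Big[\sum_{j=t}^H\gamma^{j-t}\Delta_j\,\Big|\,\mathcal F_t\Big].\tag{1}$$

For an accuracy $\epsilon\in(0,1]$, step $t$ is a *mistake* if $V_t\le V^*(s_t)-\epsilon$. As in [13], the sample complexity is the number of mistakes over all tasks.

## 4. CONSTRUCTION

We first describe a finite game in which a player searches for a secret key. We then turn two ways of responding to the player into two MDPs on an interval.

### 4.1 Assumptions and definitions

Our instances must meet the following assumptions of [13].

1. Each optimal Q-function is $L_Q$-Lipschitz in a known metric on $S\times\mathcal A$.
2. Tasks are drawn independently, and each MDP has probability at least $p_{\min}$.
3. The optimal Q-functions of any two MDPs differ by at least $\Gamma$ at some pair.
4. From any pair, some policy reaches the radius-$\rho$ neighborhood of any other pair within $D(\rho)$ expected steps.
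5. The task length is at least a threshold $H_{\min}$, which is the covering number times a polynomial in $D$, $h$, $1/\Gamma$ and logarithms.

*Definition 1.* Let $N(r)$ be the least number of cells in a measurable partition of $S\times\mathcal A$ into sets of diameter at most $r/L_Q$. The *covering number* is $N=N(\epsilon/h)$.

On an interval, this differs from the covering numbers in [13] only by factors polynomial in $h/\epsilon$ and logarithms.

Fix integers $h\ge2$ and $K\ge1$, and put $\gamma=1-1/h$ and $b=4h^2$. A *node* is a binary string whose length, called its *depth*, is between $1$ and $h-1$. Proposition 1 supplies an alphabet $Z$ of size $O(Kh^3)$ and a set $G_v\subseteq Z$ of $b+2h$ symbols for every node $v$. Proposition 2 supplies an *allocation rule*. As up to $K+1$ nodes arrive one at a time, this rule gives them pairwise disjoint sets $B_v\subseteq G_v$ of size $b$.

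*Definition 2.* The *game* has $K$ rounds, each consisting of $h$ binary actions. After the $j$th action of a round, for $j<h$, the player is at the node spelled by that round's actions and is shown a symbol from $Z$. After the $h$th action it is shown a fixed symbol $z_0$.

A *transcript* is a sequence $\tau=(a_1,z_1,\dots,a_t,z_t)$ with $0\le t\le Kh$. A *responder* gives the distribution of the next symbol as a function of the transcript and the next action. We identify a responder with the function $P(\tau)$ that multiplies these probabilities along $\tau$. Conversely, a nonnegative function defines a responder if $P(\emptyset)=1$ and $\sum_zP(\tau,a,z)=P(\tau)$ for every incomplete $\tau$ and every $a$. After a transcript of probability zero, it may show $z_0$.

### 4.2 The two responders

We run one copy of the allocation rule at each depth, and feed it the nodes that the player visits at that depth. The sets $B_v$ then depend only on the player's actions.

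The *reference responder* $P_0$ shows a uniformly random element of $B_v$ at the first visit to $v$. It repeats that symbol at later visits.

Now fix a *key* $k\in\{0,1\}^h$, and write $k_{\le j}$ for its prefix of length $j$. The responder $P_2$ differs from $P_0$ in one respect. At a node $v\ne k_{\le j}$ of depth $j$, it draws the symbol uniformly from $B_v\setminus G_{k_{\le j}}$. So, on every transcript with $P_2(\tau)>0$,

$$\text{a symbol shown at depth }j\text{ lies in }G_{k_{\le j}}\iff\text{the player is at }k_{\le j}.\tag{2}$$

Finally, set

$$P_1=2P_0-P_2.$$

Lemma 1 shows that $P_1$ and $P_2$ are well-defined responders. Both depend on the key, but their average does not.

### 4.3 The two MDPs

**Types and plateaus.** A transcript with $t<Kh$ actions has *type* $(\chi,j,z)$. Here $j=t\bmod h$, and $z$ is the last symbol, or $z_0$ if $t=0$. The flag $\chi$ is $1$ if $t\ge(K-1)h$ and $0$ otherwise. A complete transcript has type *end*.

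Number the $n=2h|Z|+1$ types from $0$, and let $S=[0,2n-1)$, with length $|S|$. Type $i$ owns the *plateau* $[2i,2i+1)$. We use the Euclidean metric on $S\times\{0,1\}$.

**Q-functions.** Call a type $(\chi,j,z)$ *good* if $j=0$ or $z\in G_{k_{\le j}}$. On the plateau of $(\chi,j,z)$, define

$$F_2(s,a)=\begin{cases}\tfrac12\gamma^{h-1-j}&\text{if the type is good and }a=k_{j+1},\\[2pt] \tfrac12(1-\chi)\gamma^{2h-1-j}&\text{otherwise.}\end{cases}$$

Set $F_2=0$ on the end plateau, and interpolate linearly in $s$ between plateaus. Let $F_1=0$ everywhere. The optimal Q-function of the MDP $M_c$, for $c\in\{1,2\}$, will be $h/2+F_c$.

**Slots and registers.** A *seed* is an element of $\{1,\dots,T2^h\}$. Cut $S$ into *slots* of equal length $\sigma\le\rho/2$, where $1/\sigma$ is an integer at least as large as the number of seed–transcript pairs. Give each pair $(\omega,\tau)$ its own slot inside the plateau of the type of $\tau$. This encoding does not depend on the key.

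Every state can be written as $s=\sigma(i+y)$. The integer $i$ is its slot, and $y\in[0,1)$ is its *register*.

**Transitions.** Fix a *password* $w\in\{0,\dots,2^h-1\}$. For each $c$, seed $\omega$, incomplete transcript $\tau$ and action $a$, independently draw a table entry $\zeta_c(\omega,\tau,a)$ from $P_c(\cdot\mid\tau,a)$. These tables are drawn once and become part of the MDPs.

In $M_c$, action $a$ always changes the register to $y'=(a+y)/2$. The first applicable rule below determines the next slot.

1. If $\lfloor2^hy'\rfloor=w$, the agent *jumps* to the slot containing the point $|S|(2^hy'-w)$.
2. If the current slot belongs to $(\omega,\tau)$ with $\tau$ incomplete, the next slot is that of $\big(\omega,(\tau,a,\zeta_c(\omega,\tau,a))\big)$.
3. Otherwise the slot is unchanged.

**Rewards and start states.** If $s'$ is the successor of $(s,a)$ in $M_c$, the reward is

$$R_c(s,a)=\tfrac12+F_c(s,a)-\gamma\max_{a'}F_c(s',a').\tag{3}$$

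Both MDPs start in the slot of $(\omega,\emptyset)$ for a uniformly random seed $\omega$, with register $0$. Once the key, password and tables are fixed, all transitions and rewards are deterministic.

### 4.4 Motivation for Using Expanders

Smoothness requires states on the key's path to lie far from states off it, and property (2) provides this separation. But (2) also leaks information, because every symbol seen off the path is known to avoid the key's set.

The leak can be hidden only if, for every key and every sequence of actions, the reference responder satisfies (2) by chance with constant probability. There are exponentially many nodes, so their sets $G_v$ must overlap, and a player could seek out nodes that overlap a suspected key. The allocation rule limits this overlap for all keys at once. It does so with an alphabet only $O(h^3)$ times larger than the number of rounds, which makes the lower bound nearly linear in $N$.

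## 5. THEORETICAL GUARANTEES

Our main result is the following.

**THEOREM 1.** *Let $h\ge2$, $K\ge1$, $T\ge1$ and $H\ge Kh$ be integers. Let $\rho,\delta\in(0,1)$ satisfy $2^h\ge20TH/\delta$, and put $\gamma=1-1/h$. There is an interval $S$ of length at most $5000Kh^4$ with the following property. For every algorithm there are two MDPs $M_1,M_2$ on $S\times\{0,1\}$, with deterministic transitions and rewards and a common start distribution, such that:*

1. *Their optimal Q-functions are $1$-Lipschitz and have gap $\Gamma=1/2$.*
2. *Both have diameter $D(\rho)\le h+\lceil\log_2(2|S|/\rho)\rceil+2=O(h+\log(1/\rho))$.*
3. *Suppose that $T$ tasks of length $H$ are drawn independently and uniformly from $\{M_1,M_2\}$, and that $\epsilon\le1/10$. With probability at least $1-\delta$, in every copy of $M_2$ the algorithm makes at least $K$ mistakes and takes at least $K$ actions with $\Delta_t>1/9$.*

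Before proving the theorem, we compare it with the bound of [13]. For $\epsilon=1/10$ the covering number is $N=20h|S|\le10^5Kh^5$. Each copy of $M_2$, including the last one, therefore costs $\Omega(N/h^5)$ mistakes. The number of tasks may be exponential in $h$.

Take $T=K$, $H=K^2$, $\epsilon=\delta=1/10$ and $h=\lceil\log_2(200K^3)\rceil$. Let $\rho=\epsilon/(8h)$, the neighborhood radius in Definition 2 of [13]. For large $K$, all five assumptions hold, since $H_{\min}=K\operatorname{polylog}K$. Theorem 1 of [13] then promises at most $K\operatorname{polylog}K$ mistakes with probability $0.9$. However, at least half of the tasks are copies of $M_2$ with probability at least $1/2$. Our theorem thus forces at least $K^2/2$ mistakes with probability at least $0.4$.

The discrepancy can be traced to Lemma 1 of [13], which says that phase 1 visits a neighborhood of every pair. That phase applies the constant $L_Q$ to the value function of an auxiliary exploration reward. Assumption 1 covers only the task's own reward. On our instances, with high probability the algorithm never visits any state between the plateaus.

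The proof has three parts. We bound the leak of information, verify the properties of the MDPs, and show that the algorithm finds neither the key nor the password.

### 5.1 Lemmas

For a set $X$ of nodes, write $G(X)=\bigcup_{v\in X}G_v$.

**PROPOSITION 1.** *There are an alphabet $Z$ with $|Z|\le1200Kh^3$ and sets $G_v\subseteq Z$ of size $b+2h$ such that $|G(X)|\ge(b+h)|X|$ whenever $|X|\le2K+2$.*

PROOF. Let $\ell=b+2h$ and $q=12(2K+2)\ell/h$, and take $Z=\{1,\dots,\ell\}\times\{1,\dots,q\}$. Since $\ell\le5h^2$ and $q\le240Kh$, the size bound holds. For each node $v$ and each $i\le\ell$, put an independent uniform element of $\{i\}\times\{1,\dots,q\}$ into $G_v$.

Fix $X$ of size $x\le2K+2$, and expose its $x\ell$ choices in order. Each repeats an earlier choice with conditional probability at most $(2K+2)/q$. If $|G(X)|<(\ell-h)x$, there are at least $hx$ repeats. This has probability at most

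$$\binom{x\ell}{hx}\Big(\frac{2K+2}{q}\Big)^{hx}\le\Big(\frac e{12}\Big)^{hx}\le4^{-hx}.$$

There are at most $2^{hx}$ sets of size $x$, and $\sum_{x\ge1}2^{-hx}<1$. Hence some outcome works for all $X$. □

**PROPOSITION 2.** *There is a deterministic online rule that, on any sequence of at most $K+1$ nodes, assigns each node $v$ a permanent set $B_v\subseteq G_v$ of size $b$ no later than its first arrival. Distinct nodes receive disjoint sets. Moreover, if $X$ is the set of nodes in a sequence of length at most $K$, then every node $u$ satisfies*

$$\sum_{v\in X\setminus\{u\}}|B_v\cap G_u|\le2h.\tag{4}$$

PROOF. Call a set of nodes *small* if it has at most $2K+2$ elements. Let $\phi(Y)=|G(Y)|-b|Y|$. By Proposition 1, $\phi(Y)\ge h|Y|$ for small $Y$.

After $i$ arrivals we maintain a small set $Y_i$ that contains them. The members of $Y_i$ are exactly the nodes that have received their sets, and

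- (a) $\phi(Y_i)\le2hi$;
- (b) $\phi(Y)\ge\phi(Y_i)$ for every small $Y\supseteq Y_i$.

Both properties hold for $Y_0=\emptyset$. Suppose that $i\le K$ and $v$ arrives. By (a), $|Y_i|\le2K$, so $Y_i\cup\{v\}$ is small. Let $Y_{i+1}$ minimize $\phi$ over the small supersets of $Y_i\cup\{v\}$, breaking ties in a fixed way. Minimality gives (b). Adding one node raises $\phi$ by at most $2h$, which gives (a).

For any $X\subseteq Y_{i+1}\setminus Y_i$, property (b) of $Y_i$ yields

$$|G(X)\setminus G(Y_i)|=\phi(Y_i\cup X)-\phi(Y_i)+b|X|\ge b|X|.$$

Apply Hall's theorem to $b$ copies of each new node $x$. It gives disjoint sets $B_x\subseteq G_x\setminus G(Y_i)$ of size $b$. These avoid all earlier sets, which lie in $G(Y_i)$.

To prove (4), append $u$ to the sequence. The resulting set $B_u$ contains all but $2h$ elements of $G_u$. The other sets are disjoint from it and from each other. □

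**LEMMA 1.** *For every key, $P_2$ is well defined and $P_2(\tau)\le2P_0(\tau)$ for all transcripts $\tau$. Consequently $P_1$ is a responder.*

PROOF. Fix the actions of $\tau$. For each visited node $v\ne k_{\le j}$ of depth $j$, let $x_v=|B_v\cap G_{k_{\le j}}|/b$. Each depth receives at most $K$ arrivals, so (4) gives

$$\sum_vx_v\le(h-1)\frac{2h}{b}<\frac12.$$

In particular, the sets from which $P_2$ draws are nonempty. If $P_2(\tau)>0$, then

$$\frac{P_0(\tau)}{P_2(\tau)}=\prod_v(1-x_v)\ge1-\sum_vx_v>\frac12.$$

So $P_1\ge0$. The remaining conditions on a responder are affine, and $P_1$ inherits them from $P_0$ and $P_2$. □

With probability one, the tables of $M_c$ generate only transcripts with $P_c(\tau)>0$. We consider only such tables from now on.

**LEMMA 2.** *For every key, password and choice of tables, the rewards lie in $[0,1]$, the optimal Q-function of $M_c$ is $h/2+F_c$, and claims 1 and 2 of Theorem 1 hold.*

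PROOF. Since $0\le F_c\le1/2$, the rewards (3) lie in $[0,1]$. Since $1+\gamma h=h$, equation (3) says that $h/2+F_c$ solves the Bellman optimality equation. That equation has a unique bounded solution.

For a fixed action, $F_c$ has slope at most $1/2$ in absolute value. Pairs with different actions are at distance at least $1$, and their values differ by at most $1/2$. So both Q-functions are $1$-Lipschitz. They differ by $1/2$ at a good type with $j=h-1$ and action $k_h$.

For the diameter, fix a target state $x$ and let $\beta=\lceil\log_2(2|S|/\rho)\rceil$. Each action pushes one binary digit onto the front of the register, whether or not a jump occurs. Play the first $\beta$ digits of $x/|S|$ in reverse order, and then the $h$ digits of $w$ in reverse order.

The last action causes a jump to the slot of a point within $|S|2^{-\beta}\le\rho/2$ of $x$. Slots have length at most $\rho/2$, so the new state is within $\rho$ of $x$. Two more steps account for the actions of the initial and target pairs. □

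Let $\mathcal E$ be the event that some step is a jump, or that in some task one of the first $K$ blocks of $h$ actions equals $k$.

**LEMMA 3.** *Every reward received before the step that first causes $\mathcal E$ equals $1/2$.*

PROOF. This is immediate in $M_1$ and on the end plateau. Consider a step of $M_2$ from type $(\chi,j,z)$ without a jump. We must show that $F_2(s,a)=\gamma\max_{a'}F_2(s',a')$.

Suppose that $j<h-1$. By (2), the next type is good exactly when the current type is good and $a=k_{j+1}$. In that case both sides equal $\frac12\gamma^{h-1-j}$. Otherwise both equal $\frac12(1-\chi)\gamma^{2h-1-j}$.

Suppose that $j=h-1$ and the round's actions differ from $k$. By (2), $F_2(s,a)=\frac12(1-\chi)\gamma^h$. If $\chi=0$, the next state begins a round and has maximum $\frac12\gamma^{h-1}$. If $\chi=1$, the next state is on the end plateau and has maximum $0$. □

**LEMMA 4.** *Draw $k$ and $w$ independently and uniformly, and then draw the tables. For every algorithm, $\Pr(\mathcal E)\le2TH2^{-h}$, where the probability includes these draws.*

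PROOF. We compare with an ideal experiment. In it, each task has an independent uniform seed, symbols come from $P_0$, no jumps occur, and all rewards equal $1/2$. States are formed from the seed, transcript and register by the same encoding as before. The ideal experiment does not depend on $(k,w)$.

Fix $(k,w)$. A *record* lists the seed, the complete transcript and all $H$ actions of each task. Call it *clean* if its seeds are distinct, no round equals $k$, and no step has $\lfloor2^hy'\rfloor=w$.

Each clean record has the same probability in the two experiments. By Lemma 3, the algorithm receives the same observations along it, so its action probabilities agree. The seed probabilities also agree. In the real experiment no table entry is consulted twice, because the seeds are distinct and the transcript grows within a task. Averaging over the tables and the task identities, a task with transcript $\tau$ therefore contributes the factor

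$$\tfrac12P_1(\tau)+\tfrac12P_2(\tau)=P_0(\tau),$$

as it does in the ideal experiment.

Hence $\Pr(\mathcal E)$ is at most the probability that the ideal record is not clean. That record is independent of $(k,w)$. A union bound over pairs of seeds, rounds and steps gives

$$\Pr(\mathcal E)\le\frac{T^2/2}{T2^h}+\frac{TK}{2^h}+\frac{TH}{2^h}\le\frac{2TH}{2^h},$$

where we used $H\ge2K$. □

### 5.2 Proof of Main Theorem

PROOF. The interval has length $4h|Z|+1\le5000Kh^4$. By Lemma 4, we can fix a key, a password and tables for which $\Pr(\mathcal E)\le\delta/10$. Lemma 2 gives claims 1 and 2.

The process $\Pr(\mathcal E\mid\mathcal F_t)$, taken over all $TH$ steps and closed by the indicator of $\mathcal E$, is a nonnegative martingale. By Doob's maximal inequality, it stays below $1/10$ throughout with probability at least $1-\delta$. On this event, $\mathcal E$ does not occur.

Let $t$ be the first step of one of the $K$ rounds in a copy of $M_2$. On any outcome outside $\mathcal E$, that round first departs from the key at some step $t+j$ with $0\le j<h$. By (2), the type at that step is good. The definition of $F_2$ gives

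$$\gamma^j\Delta_{t+j}\ge\tfrac12\gamma^{h-1}(1-\gamma^h)\ge\frac1{2e}\Big(1-\frac1e\Big)>\frac19.$$

So each round contains an action with $\Delta_{t+j}>1/9$. By (1), we also have

$$V^*(s_t)-V_t\ge\tfrac19\big(1-\Pr(\mathcal E\mid\mathcal F_t)\big).$$

On the event above, the right side exceeds $1/10$. The first step of every round in every copy of $M_2$ is then a mistake. □

## 6. UPPER BOUNDS

We now show that Theorem 1 is nearly tight in $T$ and $N$, and that it needs both hidden labels and a nearly logarithmic horizon. In this section the MDPs may be stochastic and the task sequence may be any fixed sequence. Of the five assumptions, we use only the first.

Put $\theta=\epsilon/(8h)$ and $\eta=\theta/(28h)$. Fix a partition into $N'=N(\eta)$ cells, so that each $Q^*$ varies by at most $\eta$ within a cell. Let $\bar\Delta_t=\mathbb E[\Delta_t\mid\mathcal F_t]$.

**LEMMA 5.** *The expected number of mistakes is at most $(2h/\epsilon)\,\mathbb E\sum_t(\bar\Delta_t-4\theta)^+$, where the sum runs over all steps.*

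PROOF. We have $4\theta h=\epsilon/2$. By (1), a mistake at $t$ therefore requires

$$\mathbb E\Big[\sum_{j=t}^H\gamma^{j-t}(\bar\Delta_j-4\theta)^+\,\Big|\,\mathcal F_t\Big]\ge\epsilon/2.$$

Sum over $t$ and take expectations. Each step $j$ receives total weight at most $h$. □

### 6.1 Learning from Scratch or with Labels

The next result is known in substance. We give a short proof for our setting, using batched updates as in [18] and an error recursion as in [9, 17].

**THEOREM 2.** *Let $m=\lceil2(h/\eta)^2\ln(2N'T^2H^2)\rceil$. Under Assumption 1, there is an algorithm that treats each task separately and makes at most $4h^3T(N'm+1)/\epsilon$ mistakes in expectation. If each task's label is revealed when the task starts, $4h^3(CN'm+T)/\epsilon$ mistakes suffice.*

PROOF. We show that one learner, run on $T'\le T$ copies of one MDP, makes at most $4h^3(N'm+T')/\epsilon$ expected mistakes. The two claims follow by using one learner per task or one per label.

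The learner acts greedily with respect to a table $U$ on the cells, initialized to $h$. After step $t$, it stores the target $r_t+\gamma\max_aU_t(s_{t+1},a)$ in the cell of $(s_t,a_t)$. When a cell holds a batch of $m$ targets, its entry becomes the minimum of its old value and the batch mean plus $2\eta$. The batch is then discarded.

The terms $r_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t)$ are martingale differences bounded by $h$. Apply Azuma's inequality and a union bound over the at most $N'TH$ possible batches. With probability at least $1-1/(TH)$, these terms average to within $\eta$ of zero on every completed batch.

On this event, induction gives $U_t\ge Q^*$ at all times. Define

$$e_t=U_t(s_t,a_t)-Q^*(s_t,a_t)\ge\Delta_t,\qquad u_t=\max_aU_t(s_{t+1},a)-V^*(s_{t+1}).$$

If $t$ is not in the first batch of its cell, then $e_t\le4\eta+\gamma\bar u$, where $\bar u$ averages $u$ over that cell's preceding batch. Since $\eta\le\theta/h$, this gives $e_t-4\theta\le\gamma(\bar u-4\theta)$. By convexity,

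$$\Sigma:=\sum_t(e_t-4\theta)^+\le N'mh+\gamma\sum_t(u_t-4\theta)^+.$$

At the last step of a task, $u_t\le h$. At every other step, $u_t\le e_{t+1}+\|U_t-U_{t+1}\|_\infty$. These norms sum to at most $N'h$. Hence $\Sigma\le2N'mh+T'h+\gamma\Sigma$, and so $\Sigma\le h^2(2N'm+T')$.

The failure event adds at most $h$ to the expectation in Lemma 5, which gives the claim. □

**COROLLARY 1.** *Let $\epsilon=1/10$, let $h\ge2$ be an integer, and suppose that $10^5h^5\le N\le H$ and $80TH\le2^h$. Consider pairs of equally likely two-action MDPs on an interval, with $1$-Lipschitz optimal Q-functions and covering number at most $N$. The minimax expected number of mistakes is at least $\Omega(TN/h^5)$ and at most $TNh^{O(1)}$. The same holds if we also require deterministic transitions and rewards, gap $1/2$, and diameter $O(h+\log(1/\rho))$.*

PROOF. Apply Theorem 1 with $K=\lfloor N/(10^5h^5)\rfloor$ and $\delta=1/4$. The expected number of mistakes is at least $K(T/2-\delta T)=KT/4$. For the upper bound, apply Theorem 2 with $N'=O(Nh)$ and $\ln(N'TH)=O(h)$. □

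### 6.2 Short Horizons

COMRLI compares two candidate Q-functions by rolling out their greedy policies. When the horizon is short, we can run this comparison on all pairs of candidates at once, by reusing random trajectories as in [10]. The resulting algorithm is not computationally efficient. It also relies on the fact that occasional random actions are not mistakes under the definition of Section 3.

**THEOREM 3.** *Under Assumption 1, there is an algorithm whose expected number of mistakes, on any sequence of $T$ unlabeled tasks from at most $C$ MDPs, is at most*

$$\exp\!\big(O(h\ln^2(2Ah/\epsilon))\big)\,\big(CN'+T\ln(2C)\big).$$

PROOF. A *hypothesis* $W$ consists of $C$ tables on the cells, with values in $\eta\mathbb Z\cap[0,h]$, and a choice of one table for each task. The logarithm of the number of hypotheses is at most

$$\Phi=CN'\ln(1+h/\eta)+T\ln C.$$

Let $f_W$ be the table that $W$ chooses for the current task, and let $\pi_W$ be its greedy policy with fixed tie-breaking. Some $W^*$ has $\|f_{W^*}-Q^*\|_\infty\le2\eta$ in every task.

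Let $J=\lceil h\ln(h/\eta)\rceil$. Let $g_W(s,a)$ be the expected discounted $J$-step return from taking $a$ and then following $\pi_W$. Truncation loses at most $\eta$, and $\pi_{W^*}$ loses at most $4\eta$ per step. Therefore

$$g_{W^*}\ge f_{W^*}-7\eta h=f_{W^*}-\theta/4,\qquad g_W\le Q^*\le f_{W^*}+\theta/4\quad\text{for all }W.\tag{5}$$

*The algorithm.* Put $\xi=\theta/h$, $\Lambda=h(A/\xi)^J$ and $\alpha=\theta/(8\Lambda^2)$. Keep $J$ distributions over hypotheses, all initially uniform. At step $t$ of a task, use the one numbered $t\bmod J$, and call it $p$. With probability $\xi$, play a uniform action. Otherwise draw $W\sim p$ and play $\pi_W(s_t)$. Let $\mu_t(a)\ge\xi/A$ be the resulting action probabilities.

If $t\le H-J+1$, then after step $t+J-1$ compute

$$\hat g_W=\prod_{j=1}^{J-1}\frac{\mathbf 1\{a_{t+j}=\pi_W(s_{t+j})\}}{\mu_{t+j}(a_{t+j})}\ \sum_{j=0}^{J-1}\gamma^jr_{t+j}\ \in[0,\Lambda].$$

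Given $\mathcal F_t$ and $a_t$, this has mean $g_W(s_t,a_t)$. Evaluate all tables at $(s_t,a_t)$. Whenever $f_W>f_{W'}+\theta$, set

$$X(W,W')=-X(W',W)=\hat g_W-\tfrac12(f_W+f_{W'}).$$

Set $X=0$ on all other pairs. Multiply each $p(W)$ by $1+\alpha\sum_{W'}p(W')X(W,W')$. Since $X$ is antisymmetric and $\alpha|X|\le\alpha\Lambda\le1/2$, the result is again a distribution. The update is complete before $p$ is next used.

*The analysis.* Let $\kappa_t(a)$ be the $p$-mass of hypotheses that differ from $W^*$ by more than $\theta$ at $(s_t,a)$. Let $Y_t=\sum_{W'}p(W')X(W^*,W')$. By (5),

$$\mathbb E[Y_t\mid\mathcal F_t,a_t]\ge\theta\kappa_t(a_t)/4,\qquad|Y_t|\le\Lambda\kappa_t(a_t).$$

We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. The update therefore raises $\ln p(W^*)$ by at least $\alpha\theta\kappa_t(a_t)/8$ in conditional expectation. The total rise over the $J$ distributions is at most $J\Phi$. Summing over the steps that produce an update gives

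$$\mathbb E\sum_t\kappa_t(a_t)\le\frac{8J\Phi}{\alpha\theta}.$$

If $f_W$ is within $\theta$ of $f_{W^*}$ at $s_t$ for every action, its greedy action has gap at most $2\theta+4\eta\le3\theta$. Uniform actions add at most $\xi h=\theta$ to the expected gap. Hence

$$(\bar\Delta_t-4\theta)^+\le h\sum_a\kappa_t(a)\le\frac{hA}{\xi}\,\mathbb E[\kappa_t(a_t)\mid\mathcal F_t].$$

The steps without an update contribute at most $TJh$. Lemma 5 now bounds the expected number of mistakes by

$$\frac{2h}{\epsilon}\Big(TJh+\frac{hA}{\xi}\cdot\frac{64J\Lambda^2\Phi}{\theta^2}\Big),$$

which has the stated form. □

Fix $A$, $C$ and $\epsilon$, and let $S$ be an interval, so that $N'=O(Nh)$. For $h=o(\log N/(\log\log N)^2)$, Theorem 3 gives $(N+T)N^{o(1)}$ mistakes. When $T$ and $H\ge N$ are polynomial in $N$, Corollary 1 gives $\widetilde\Theta(TN)$ at some $h=O(\log N)$. The horizon at which worst-case transfer disappears is thus determined up to a factor of order $(\log\log N)^2$.

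## 7. CONCLUSION AND FUTURE WORK

We have shown that smoothness of the optimal Q-functions does not support transfer between unlabeled tasks once the effective horizon is logarithmic in the number of steps. At constant accuracy, learning each task from scratch is then minimax optimal up to polylogarithmic factors. This holds even for two deterministic MDPs with a constant Q-gap and logarithmic diameter.

Our instances have discontinuous transitions and rewards that depend on the fine digits of the state. The assumptions of [13] allow this, and our results do not rule out transfer under additional smoothness of the dynamics. Finding the weakest such condition is a natural next step. We also leave open the exact powers of $h$ and $1/\epsilon$, and the remaining gap in the horizon threshold.
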